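# Exact residence-time thresholds for reliability and universality in the FitzHugh-Nagumo neuron

Claude

*Autonomous unpublished manuscript*

**Abstract.** Trials of a FitzHugh-Nagumo neuron under a common input are known to converge if they share a contraction region for a large enough fraction of time. This paper determines the critical fraction, and what can happen below it, for all recovery parameters $0<b<1$ and $0<\varepsilon<1/b$. There are two thresholds $\theta_2<\theta_1<1$. The smaller has a closed form, and the larger is given by a finite-dimensional variational formula. Above $\theta_1$, trials converge exponentially. At every fraction below $\theta_1$, suitable inputs make the flow approximate any smooth one-dimensional map of the voltage with values in an explicit interval. Below $\theta_2$, and not above it, they make the flow approximate any orientation-preserving embedding of a ball into a fixed open region. These inputs may be long, but their amplitude is bounded independently of the target and the accuracy. If $b\varepsilon<2/3$, then at every fraction below $\theta_1$ a single periodic input gives any finite number of trials independently prescribed, exponentially stable spike patterns. For the standard parameters, the known sufficient fraction of $93.99\%$ cannot be lowered below $93.88\%$ for the same regions.

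## 1 Introduction

A neuron is called reliable when repeating a stimulus makes it repeat its response. Experiments show that this property depends on the stimulus (Mainen and Sejnowski 1995), and so does the sign of the maximal Lyapunov exponent in noise-driven models (Goldobin and Pikovsky 2006). Contraction analysis (Lohmiller and Slotine 1998) offers guarantees that need no statistical description of the input.

For the FitzHugh-Nagumo (FHN) model, Bin, Cecconi and Marconi (2025) identified two contraction regions, one at low and one at high voltage. Their Proposition 2 certifies that a family of trials contracts if all its members occupy the same region for a fraction of time larger than
$$
\frac{1}{1+\min\{\mu,b\varepsilon\}}, \tag{1}
$$
where $\mu$ measures the depth of the regions. Related sufficient conditions are known for conductance-based neurons (Cecconi et al. 2025) and for switched systems with unstable modes (Zhai et al. 2001). Bin et al. describe their condition as conservative. This raises two questions: *(i)* what is the smallest fraction that guarantees reliability, and *(ii)* does a slightly smaller fraction still guarantee something, such as a bounded number of stable responses?

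This paper answers both. The critical fraction $\theta_1$ is characterized by a test on a product of three $2\times2$ matrix exponentials. At $\mu=b\varepsilon\le1/4$, it is within $4(b\varepsilon)^3$ of (1). As $\mu\to0$, where (1) becomes vacuous, it stays below one.

Below $\theta_1$, reliability can fail in a very strong way. The voltage, sampled once per period of a suitable input, can follow any prescribed smooth recursion with values in an explicit interval, up to an arbitrarily small error per step. Below a second threshold $\theta_2$, the neuron can imitate any orientation-preserving planar embedding with values in a fixed region. The number of coordinates of its initial state that a neuron can retain is thus zero above $\theta_1$, one between the thresholds, and two below $\theta_2$. When $b\varepsilon<2/3$, the construction also prescribes a different stable spike pattern for each of finitely many trials.

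Several earlier lines of work are relevant. Coexisting responses and symbolic dynamics in forced relaxation oscillators go back to Cartwright and Littlewood (1945) and Levi (1981), who treat particular forcings under strong time-scale separation. Li et al. (2013) steer finitely many phase-model neurons with distinct frequencies by a common input. Here the trials are identical copies of one planar neuron, no time-scale separation is needed, and a whole ball of initial states is steered under a residence constraint.

The characterization of $\theta_1$ adapts the method of worst-case trajectories for planar switched systems (Boscain 2002; Margaliot and Langholz 2003; see also Agrachev and Motta 2025). Approximation of maps by controlled flows is known for control-linear systems (Agrachev and Sarychev 2020) and, in small time, for certain systems with drift (Beauchard and Pozzoli 2026). Those results do not cover the FHN model, whose drift is irreversible and whose time-$T$ flow is $e^T$-Lipschitz for every input. One step of the proof borrows the idea that affine maps and a little nonlinearity generate all flows (Cuchiero et al. 2020; Duan and Cai 2023). Obtaining arbitrary dynamics by rescaling long iterates is in the spirit of Turaev (2015).

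Section 2 defines the thresholds and gives the result above $\theta_1$. Section 3 treats the regimes below the thresholds, Section 4 draws consequences for spike trains and networks, and Section 5 discusses limitations. The main proofs are in the appendices.

Throughout, $|\cdot|$ is the Euclidean norm and $e_1,e_2$ is the standard basis of $\mathbb R^2$. An *embedding* of a compact set is a map that, on a neighborhood of the set, is smooth and injective with positive Jacobian determinant. A *disc* is the image of a closed ball under an embedding. Convergence of maps always means uniform convergence on compact sets of the maps and of each of their derivatives.

## 2 Residence Time and Reliability

### 2.1 Residence Notions

The model is (FitzHugh 1961)
$$
\dot v=v-\tfrac13v^3-w+u,\qquad \dot w=\varepsilon(v-bw+a), \tag{2}
$$
under the standing assumptions $a\in\mathbb R$, $0<b<1$ and $0<\varepsilon<1/b$. Put
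$$
\beta:=b\varepsilon,\qquad \omega:=\sqrt\varepsilon,
$$
and note that $\beta<\min\{1,\varepsilon,\omega\}$. In terms of the state $x=(v,y)$, with $y:=(w-a/b)/\omega$, the model reads
$$
\dot v=v-\tfrac13v^3-\omega y+(u-a/b),\qquad \dot y=\omega v-\beta y. \tag{3}
$$
Up to a constant factor, Euclidean distance in these coordinates is the metric of Bin et al. (2025). The difference $\tilde x$ of two solutions with a common input and voltages $v_a,v_b$ satisfies
$$
\dot{\tilde x}=J(g)\tilde x,\qquad J(g):=\begin{bmatrix}g&-\omega\\ \omega&-\beta\end{bmatrix},\qquad g=1-\tfrac13(v_a^2+v_av_b+v_b^2). \tag{4}
$$
The linearization along one solution has the same form, with $g=1-v^2$.

For $\mu\ge0$, the contraction regions are
$$
C_\downarrow(\mu):=\{v\le-\sqrt{1+\mu}\},\qquad C^\uparrow(\mu):=\{v\ge\sqrt{1+\mu}\}.
$$
An *input* is a bounded measurable function $u$ on an interval $[0,T]$, and its *flow map* $\Psi_u$ sends $x(0)$ to $x(T)$. Given a set $X$ of initial states, the *residence time* $\Delta$ is the measure of the times at which the solutions from $X$ are all in $C_\downarrow(\mu)$ or all in $C^\uparrow(\mu)$. The ratio $\Delta/T$ is the *residence fraction of $u$ on $X$*.

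In (4), $g\le1$ always, and $g\le-\mu$ during residence. Distances therefore grow at rate at most $1$, and during residence they decay at rate at least $\min\{\mu,\beta\}$. This gives (1).

### 2.2 The Two Thresholds

Consider a perturbation of the recovery variable that undergoes a contraction phase, an expansion phase and a second contraction phase. Its gain is
$$
G(\sigma,\tau,\sigma'):=\big|e_2^\top e^{\sigma'J(-\mu)}e^{\tau J(1)}e^{\sigma J(-\mu)}e_2\big|.
$$
Let $\mathcal R(\mu)$ be the set of pairs of rates $(p,q)\in\mathbb R\times[0,\beta]$ such that
$$
G(\sigma,\tau,\sigma')\le e^{p\tau-q(\sigma+\sigma')}\qquad\text{for all }\sigma,\tau,\sigma'\ge0. \tag{5}
$$
Every such pair has $p>0$, by (A.1) below. Define
$$
\theta_1(\mu):=\inf_{(p,q)\in\mathcal R(\mu)}\frac{p}{p+q},\qquad \theta_2(\mu):=\frac{1-\beta}{1+\mu}. \tag{6}
$$
The first result says that the three-phase test (5) controls every input.

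**Theorem 1.** *Let $\mu\ge0$ and $\theta_1(\mu)<\theta\le1$. There are $c,\gamma>0$, depending only on $b,\varepsilon,\mu,\theta$, such that every input on $[0,T]$ with residence fraction at least $\theta$ on a set $X$ satisfies*
$$
|\Psi_u(x)-\Psi_u(x')|\le c\,e^{-\gamma T}|x-x'|\qquad\text{for all }x,x'\in X.
$$

Appendix A contains the proof. Unlike the criterion (1), the theorem allows a bounded transient overshoot $c$. Section 3 shows that it fails for every $\theta<\theta_1(\mu)$.

The second threshold concerns areas. By Liouville's formula, a residence fraction of at least $\theta$ gives
$$
\det D\Psi_u(x)=\exp\int_0^T(1-\beta-v^2)\,dt\le e^{-(1+\mu)(\theta-\theta_2(\mu))T},\qquad x\in X. \tag{7}
$$

To locate $\theta_1$, let $\lambda$ be the largest real part of an eigenvalue of $J(1)$, and let $\bar q:=\frac12(\beta+\min\{\mu,\beta\})$.

**Proposition 1.** *For every $\mu\ge0$, one has $\theta_2(\mu)<\theta_1(\mu)<1$ and*
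$$
\frac{\lambda}{\lambda+\bar q}\le\theta_1(\mu)\le\frac1{1+\min\{\mu,\beta\}}. \tag{8}
$$
*If $\mu\le\beta$ and $\eta:=(\beta-\mu)/(2\omega)$, then*
$$
\theta_1(\mu)\le1-\frac{(\bar q-\omega\eta^2)\sqrt{1-\eta^2}}{1+\mu}. \tag{9}
$$
*If $\beta\le1/4$, then*
$$
\theta_1(\beta)\ge\frac{1-4\beta^3}{1+\beta}. \tag{10}
$$

The proof is in Appendix B. Bounds (8) and (9) imply $1-\theta_1(\mu)=\bar q\,(1+O(\sqrt\varepsilon))$ as $\varepsilon\to0$, uniformly in $\mu\ge0$.

### 2.3 Numerical Values

For the standard parameters $b=0.8$ and $\varepsilon=0.08$, the formulas above give the following values.

| $\mu$ | $\theta_2(\mu)$ | interval containing $\theta_1(\mu)$ | criterion (1) |
|---|---|---|---|
| $0$ | $0.9360$ | $[0.9663,\ 0.9719]$ | vacuous |
| $0.064$ | $0.8797$ | $[0.9388,\ 0.9399]$ | $0.9399$ |
| $1$ | $0.4680$ | $[0.9348,\ 0.9399]$ | $0.9399$ |

The middle row, $\mu=\beta$, is the best choice in (1), since a larger $\mu$ only shrinks the regions. By (8), no choice of $\mu$ brings $\theta_1$ below $0.9348$.

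## 3 Universality Below the Thresholds

Fix $\mu\ge0$. A map $\varphi$ is *$\theta$-attainable* on a compact set $X$ if there are inputs $u_n$, with durations tending to infinity and residence fractions at least $\theta$ on $X$, such that $\Psi_{u_n}\to\varphi$ on $X$.

The range of such a map cannot be arbitrary. Indeed, $g\le1-(v_a-v_b)^2/12$ in (4), so the distance between two trials has an ultimate bound independent of the input.

For $u\equiv a/b$, the origin of (3) is a source. Let $\mathcal D$ be the open set of states that converge to it in backward time. Appendix C.1 shows that $\mathcal D$ contains the segment
$$
\{s\bar e : |s|<V\},\qquad \bar e:=(1,\beta/\omega),\qquad V:=\sqrt{3(1-\beta)}. \tag{11}
$$
For the standard parameters $V>1.67$, so this segment reaches into both $\{v<-1\}$ and $\{v>1\}$.

**Theorem 2.** *Let $\mu\ge0$ and $\theta\in(0,1)$, and let $X$ be a closed ball of any radius centered at the origin.*

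1. *If $\theta<\theta_1(\mu)$, then $(v,y)\mapsto F(v)\bar e$ is $\theta$-attainable on $X$ for every smooth $F:\mathbb R\to(-V,V)$. If $\theta>\theta_1(\mu)$, every $\theta$-attainable map is constant.*
2. *If $\theta<\theta_2(\mu)$, then every embedding of $X$ into $\mathcal D$ is $\theta$-attainable on $X$. If $\theta>\theta_2(\mu)$, every $\theta$-attainable map has zero Jacobian determinant.*

*In both existence statements, the inputs can be chosen with an amplitude bound that depends only on $a,b,\varepsilon,\mu,\theta$.*

The two negative statements follow from Theorem 1 and (7). The constructions are in Appendix C. They compress all trials into a tiny cluster and carry the cluster for a long time along a periodic solution that has high residence fraction and a Floquet multiplier of modulus one. The cluster is then expanded again. Nonlinear deformations before and after this phase produce the target map and take a negligible share of the time.

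Suppose that the interior of $X$ contains the closure of the segment (11). In the first statement, $\Psi_{u_n}$ then maps $X$ into itself for large $n$. Repeating $u_n$ periodically preserves the residence fraction in every period, and the sampled voltage obeys $v_{k+1}=F(v_k)$ up to an arbitrarily small error per step. If $F$ is constant near each of $N$ fixed points, the contraction mapping theorem gives $N$ exponentially stable periodic responses. Hence no residence fraction below $\theta_1$ bounds the number of stable responses.

## 4 Implications for Spike Trains

### 4.1 Prescribed Spike Patterns

Different stable responses could in principle carry the same spikes. The next result shows that their spikes can be chosen independently. Here a *spike* means a visit to $\{v>1\}$.

**Theorem 3.** *Assume $\beta<2/3$, and let $\mu\ge0$ and $0<\theta<\theta_1(\mu)$. Let $X$ be a closed ball centered at the origin, let $x_1,\dots,x_N$ be distinct interior points of $X$ with $v<1$, and let $\chi\in\{0,1\}^{N\times\ell}$. Then there are a bounded periodic input, a division of its period into $\ell$ consecutive slots, and neighborhoods $O_i$ of the points $x_i$, with the following properties.*

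1. *In every period, the residence fraction of the solutions from $X$ is at least $\theta$.*
2. *There are $N$ distinct exponentially stable periodic solutions, and the $i$th attracts every solution from $O_i$.*
3. *In the $k$th slot of every period, the solutions from $O_i$ and the $i$th periodic solution spike if $\chi_{ik}=1$, and they keep $v<1$ if $\chi_{ik}=0$. At one common instant of the slot, the former have $v>1$ and the latter have $v<-1$.*

Appendix D gives the proof. The initial states may be arbitrarily close to one another. For the standard parameters, trials can thus share $C_\downarrow(\beta)$ for $93.8\%$ of every period and still fire unrelated patterns forever, whereas $94\%$ forces them to converge.

### 4.2 Networks

Bin et al. (2025) also consider networks in which a term $\sum_jk_{ij}(v_j+c_j)$ is added to the $i$th voltage equation. A network of $n$ neurons has $2^n$ contraction regions, indexed by the signs of the voltages. One common input can select any itinerary through these sign patterns.

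**Corollary 1.** *Consider $n$ identical neurons (2) with $\beta<2/3$, a common input and fixed biases $c_j$. Fix an integer $N\ge1$ and a finite list of sign vectors $s\in\{-1,1\}^n$. There is a periodic input such that, for all sufficiently small gains $k_{ij}$, the network has at least $N^n$ exponentially stable periodic solutions. One of them visits the sets $\{s_iv_i>1\text{ for all }i\}$ in the listed order in every period, possibly with other visits in between.*

To see this, apply Theorem 3 with $\max\{N,n\}$ trials and encode the list in the first $n$ rows of $\chi$. Without coupling, each neuron can follow any of the stable responses. Exponentially stable fixed points of the period map, and the strict inequalities along their orbits, persist under small coupling.

## 5 Discussion

Residence time gives exactly two thresholds for the rank of attainable maps. Above $\theta_1$ it forces distances to contract, and above $\theta_2$ it forces areas to contract. For slow recovery, the criterion of Bin et al. (2025) is nearly optimal at its best choice of $\mu$. A substantially less demanding criterion must use more information, such as the lengths of individual excursions or restrictions on the input.

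These are worst-case results, and they make no claim about typical or random stimuli. The proofs do not bound the period of the constructed inputs or the size of the basins in Theorem 3. The amplitude bound may grow as $\theta$ approaches a threshold. The behavior exactly at the thresholds, and the largest region that could replace $\mathcal D$, remain open.

## Appendix A Proof of Theorem 1

The function $y_g(t):=e_2^\top e^{tJ(g)}e_2$ solves the second-order equation given by the characteristic polynomial of $J(g)$, with $y_g(0)=1$ and $\dot y_g(0)=-\beta$. Since $\det(J(g)+\beta I)=\varepsilon\ne0$, the number $-\beta$ is not an eigenvalue, and both modes are present in $y_g$. Hence $\limsup_{t\to\infty}t^{-1}\log|y_g(t)|$ is the largest real part of an eigenvalue, which is at least $(g-\beta)/2$. Applying (5) to $G(0,t,0)$ and $G(t,0,0)$ gives
$$
p\ge\lambda\ge\tfrac12(1-\beta)>0,\qquad q\le\bar q\qquad\text{for all }(p,q)\in\mathcal R(\mu). \tag{A.1}
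$$

Choose $(p,q)\in\mathcal R(\mu)$ with $p/(p+q)<\theta$. After a slight increase of $p$, also $p>\lambda$. Set
$$
H:=1+\beta,\qquad m:=\beta-\mu,\qquad A:=\beta+p,\qquad B:=\beta-q,
$$
so that $0\le B<A$. Write a nonzero solution of (4) as $\tilde x=r(\mathrm c,\mathrm s)$, with $\mathrm c=\cos\phi$ and $\mathrm s=\sin\phi$. With $h:=g+\beta$,
$$
\dot r/r=h\mathrm c^2-\beta,\qquad \dot\phi=\Omega_h:=\omega-h\,\mathrm{s}\mathrm{c}. \tag{A.2}
$$
Here $h\le H$ always, and $h\le m$ during residence. The aim is to construct a bounded $\pi$-periodic function $\xi(\phi)$ with nonnegative mean such that
$$
h\mathrm c^2+\xi\Omega_h\le A\quad(h\le H),\qquad h\mathrm c^2+\xi\Omega_h\le B\quad(h\le m). \tag{A.3}
$$

*Step 1: the switching function.* On $[-\pi/2,\pi/2]$, define
$$
\begin{aligned}
\Sigma&:=(B-m\mathrm c^2)\Omega_H-(A-H\mathrm c^2)\Omega_m\\
&=(H-m)\omega\mathrm c^2+(Am-BH)\mathrm{sc}-(A-B)\omega .
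\end{aligned}
$$
This is a constant plus a sinusoid in $2\phi$, and it is negative at $\pm\pi/2$. Thus $E:=\{\Sigma>0\}$ is an open interval, possibly empty. For $\phi\ne0$, put $P:=\omega\cot\phi$ and $f_h(P):=P^2-hP+\varepsilon$. Then
$$
\Omega_h=\frac{\mathrm s^2}{\omega}f_h,\qquad \Sigma=\frac{\mathrm s^2}{\omega}\big[(P-A)f_m-(P-B)f_H\big]. \tag{A.4}
$$
For $P\ge0$, one has $f_H\le f_m$, and $f_m>0$ because $m<\omega$. If $f_H$ has real roots $P_-\le P_+$, they are positive and satisfy $P_-P_+=\varepsilon$, $P_+<H<2$ and $P_+=\lambda+\beta<A$.

The key fact is that
$$
\Sigma<0\qquad\text{whenever }0\le P\le A. \tag{A.5}
$$
If $P\le B$, this follows from $(B-P)f_H\le(B-P)f_m<(A-P)f_m$. If $P>B$ and $f_H>0$, it is immediate from (A.4).

In the remaining case, $P>B$ and $P_-\le P\le P_+$. Then $(m-P_-)P\le\varepsilon$. This is trivial if $m\le P_-$, and otherwise the left side is at most $mP_+-\varepsilon\le\varepsilon$, since $m<\varepsilon$. Equivalently, $P(P-P_-)\le f_m$. Therefore
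$$
(P-B)|f_H|\le P(P-P_-)(P_+-P)\le(P_+-P)f_m<(A-P)f_m,
$$
which proves (A.5).

If $\Omega_H\le0$, then $P\in[P_-,P_+]$, so $\Sigma<0$. If $\Omega_m\le0$, then $P<0$, so $\Sigma>0$ by (A.4). Hence $\Omega_H$ is positive on the closure of $E$, and $\Omega_m$ is positive on the complement of $E$.

*Step 2: the function $\xi$.* The set $Z:=\{\phi>0: P\le B\}$ is an interval $[\phi_B,\pi/2]$, disjoint from $E$ by (A.5). On $(-\pi/2,\pi/2]$, define
$$
\xi:=\begin{cases}(A-H\mathrm c^2)/\Omega_H&\text{on }E,\\ \cot\phi&\text{on }Z,\\ (B-m\mathrm c^2)/\Omega_m&\text{elsewhere},\end{cases}
$$
and extend it periodically. It is bounded by Step 1.

On $Z$, the left side of (A.3) equals $P\le B$ for every $h$. In the other two cases, its coefficient of $h$ is, respectively,
$$
\frac{\omega\mathrm c^2-A\,\mathrm{sc}}{\Omega_H}\qquad\text{and}\qquad\frac{\omega\mathrm c^2-B\,\mathrm{sc}}{\Omega_m}.
$$
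The first is nonnegative on $E$ by (A.5), and the second is nonnegative outside $E\cup Z$. It therefore suffices to check (A.3) at $h=H$ and $h=m$. On $E$, the first inequality is an equality and the second has slack $\Sigma/\Omega_H>0$. Outside $E\cup Z$, the second is an equality and the first has slack $-\Sigma/\Omega_m\ge0$.

*Step 3: the mean of $\xi$.* Start (A.2) at $r=1$, $\phi=-\pi/2$. Use $h=H$ on $E$ and $h=m$ outside $E$, and stop at $\phi_B$. By Step 1, this takes finite time. It consists of three phases as in (5), of lengths $\sigma,\tau,\sigma'$, some possibly zero. The equalities in Step 2 show that the final radius satisfies
$$
\log r+\int_{-\pi/2}^{\phi_B}\xi\,d\phi=p\tau-q(\sigma+\sigma').
$$
Moreover, $G(\sigma,\tau,\sigma')=r\sin\phi_B$ and $\int_Z\xi\,d\phi=-\log\sin\phi_B$. By (5),
$$
\int_{-\pi/2}^{\pi/2}\xi\,d\phi=p\tau-q(\sigma+\sigma')-\log G(\sigma,\tau,\sigma')\ge0 .
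$$

*Step 4: conclusion.* For two distinct solutions from $X$, integrating (A.2) and using (A.3) gives
$$
\log\frac{r(T)}{r(0)}+\int_{\phi(0)}^{\phi(T)}\xi\,d\phi\le p(T-\Delta)-q\Delta .
$$
Since $\dot\phi=\omega>0$ at multiples of $\pi/2$, one has $\phi(T)\ge\phi(0)-\pi$. By Step 3, the integral is then at least $-\pi\sup|\xi|$. The theorem follows with $c=e^{\pi\sup|\xi|}$ and $\gamma=(p+q)\theta-p>0$. ∎

## Appendix B Proof of Proposition 1

*Proof of (8) and of $\theta_2<\theta_1$.* The symmetric part of $J(g)$ is $\operatorname{diag}(g,-\beta)$, so $(1,\min\{\mu,\beta\})\in\mathcal R(\mu)$. Together with (A.1), this gives (8).

The function $e^{-(1-\beta)t/2}|y_1(t)|$ exceeds $1$ for some $t>0$. Indeed, it is unbounded if $J(1)$ has real eigenvalues. Otherwise, it is the modulus of a sinusoid with value $1$ and nonzero slope at $t=0$. Hence the values of $p$ in $\mathcal R(\mu)$ have a lower bound strictly larger than $(1-\beta)/2$. Since $q\le(\beta+\mu)/2$, it follows that $\theta_1>\theta_2$.

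*Proof of (9).* Here $0\le\eta<1/2$. Let $\|x\|^2:=v^2-2\eta vy+y^2$ and $\kappa:=(1-\eta^2)^{-1/2}$. Then $\|e_1\|=\|e_2\|=1$ and $|v|,|y|\le\kappa\|x\|$. Direct differentiation shows that $\|e^{tJ(-\mu)}x\|=e^{-\bar qt}\|x\|$. Also $J(1)=J(-\mu)+(1+\mu)e_1e_1^\top$. The three-phase trajectory from $e_2$, of total length $t=\sigma+\tau+\sigma'$, therefore ends at a point with
$$
\|x\|\le e^{(1+\mu)\kappa\tau-\bar qt}.
$$

Suppose first that $t\le\pi/(4\omega)$. Since $h\ge0$, one has $\dot\phi\le\omega$ on $[\pi,5\pi/4]$, so the angle remains in $[\pi/2,5\pi/4]$. On this sector $|y|\le\|x\|$. If instead $t>\pi/(4\omega)$, then $\log\kappa\le\frac23\eta^2\le\omega\eta^2t$. In both cases $G\le e^{\omega\eta^2t}\|x\|$.

Thus (5) holds with $q=\bar q-\omega\eta^2\in(0,\beta]$ and $p=(1+\mu)\kappa-q$, which gives (9). In particular $\theta_1(0)<1$. For $\mu>0$, the inequality $\theta_1<1$ follows from (8).

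*Proof of (10).* Let $\mu=\beta\le1/4$ and $\alpha:=\pi\beta/2$. Then $H\alpha<\sqrt\beta<\omega$, so $\Omega_H>0$ on $[-\alpha,\alpha]$. Also $\tan^2\alpha\le4\beta^2\le\beta$, so
$$
\rho:=H\cos^2\alpha-\beta\ge1-\beta.
$$
Run (A.2) from $-\pi/2$ to $\pi/2$, with $h=H$ on $[-\alpha,\alpha]$ and $h=m=0$ elsewhere. Then $\bar\sigma:=\sigma+\sigma'=\pi(1-\beta)/\omega$, and Jensen's inequality gives $\tau\ge2\alpha/\omega=\pi\beta/\omega$. Hence $\bar\sigma/\tau\le\rho/\beta$. Since $\log G\ge\rho\tau-\beta\bar\sigma$, every $(p,q)\in\mathcal R(\beta)$ satisfies
$$
p\ge\rho-(\beta-q)\bar\sigma/\tau\ge q\rho/\beta.
$$
Consequently,
$$
\theta_1(\beta)\ge\frac{\rho}{\rho+\beta}=\frac{1-\beta\tan^2\alpha}{1+\beta}\ge\frac{1-4\beta^3}{1+\beta}.\qquad∎
$$

## Appendix C Proof of Theorem 2

Only the existence statements remain to be proved. Inputs are identified with their flow maps, so that concatenation corresponds to composition. An input is *quiet* on a set if all solutions from that set keep $v<1$. Quietness is tracked for use in Appendix D.

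### C.1 Elementary Inputs

*Connections.* Every Lipschitz voltage profile on a finite interval is produced by a bounded input: the second equation of (3) determines $y$ from $y(0)$, and the first determines $u$. In particular, for every smooth $\zeta$, the path
$$
x^\zeta:=\big((\dot\zeta+\beta\zeta)/\omega,\ \zeta\big)
$$
is a solution. Take $\zeta$ monotone, slowly varying and constant near its endpoints. This joins any two points of the line $\omega v=\beta y$, with the voltage confined to any open interval containing their two voltages. Such an input is called a *connection*.

*Resets.* Given $V_0\ge2$, choose $V_1\ge V_0$ so large that $V_1^3/3-V_1>(V_0+V_1)/b+1$. Apply the constant input $u=a/b-V_1/b-1$. The box
$$
[-V_1,V_0]\times[-\omega V_1/\beta,\ \omega V_0/\beta]
$$
is forward invariant, and within it $\dot v\le-1/3$ whenever $v\ge-2$. The box therefore contains an equilibrium, whose voltage $v_-$ is below $-2$.

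Comparing any solution with this equilibrium gives $g\le1-v_-^2/4<0$ in (4), so it is globally exponentially stable. Waiting long enough and then applying a connection to the origin sends any compact set $K$ into any given neighborhood of the origin. This input is called a *reset*. With $V_0=2$, its amplitude is independent of $K$. If instead $V_0$ is so large that the box contains $K$, the reset can be taken quiet on $K\cap\{v<1\}$.

*Release.* Let $R_t$ be the flow for $u\equiv a/b$. Its backward flow converges to the origin uniformly on compact subsets of $\mathcal D$. Put $z:=\beta v-\omega y$ and $W(v):=(\varepsilon-\beta)v^2/2+\beta v^4/12$. Then
$$
\dot v=z+(1-\beta)v-v^3/3,\qquad \dot z=-W'(v).
$$
The energy $\mathcal E:=z^2/2+W(v)$ satisfies
$$
\dot{\mathcal E}=vW'(v)\,(1-\beta-v^2/3)>0\qquad\text{for }0<|v|<V. \tag{C.1}
$$
LaSalle's principle in backward time gives $\{\mathcal E<W(V)\}\subset\mathcal D$. This set contains the segment (11), on which $z=0$.

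### C.2 Linear Maps

A *loop* is an input whose solution from the origin stays in $|v|<1$ and ends at the origin.

**Lemma 1.** *There is $U_0>0$ such that every $2\times2$ matrix with positive determinant equals $D\Psi(0)$ for a loop $\Psi$ with $|u-a/b|\le U_0$.*

*Proof.* Let $v_0:=-\sqrt{1-\beta}$ and $x_0:=(v_0,\omega v_0/\beta)$. This is an equilibrium for a constant input. Its Jacobian $J_0:=J(\beta)$ has eigenvalues $\pm i\sqrt{\varepsilon-\beta^2}$, so $e^{T_0J_0}=I$ for some $T_0>0$.

For $\zeta\in C_c^\infty(0,T_0/2)$ and $T$ near $T_0$, the path $x_0+x^\zeta$ on $[0,T]$ is a solution from $x_0$ to $x_0$. Let $\Phi(\zeta,T)$ be the transition matrix of its linearization. Then $\Phi(0,T_0)=I$. At that point $\partial_T\Phi=J_0$, and the derivative in the direction $\zeta$ is
$$
-\frac{2v_0}\omega\int(\dot\zeta+\beta\zeta)S\,dt=\frac{2v_0}\omega\int\zeta\,(\dot S-\beta S)\,dt,\qquad S(t):=e^{-tJ_0}e_1e_1^\top e^{tJ_0}.
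$$

Suppose a linear functional $f$ annihilates all these derivatives. Then $f(S(t))$ is a multiple of $e^{\beta t}$ on an interval, and hence everywhere by analyticity. It is also periodic, so it vanishes. Thus $f$ annihilates $S(0)$, $\dot S(0)$, $\ddot S(0)$ and $J_0$. Up to nonzero factors, these matrices are
$$
\begin{bmatrix}1&0\\0&0\end{bmatrix},\quad\begin{bmatrix}0&1\\1&0\end{bmatrix},\quad\begin{bmatrix}\omega&-\beta\\ \beta&-\omega\end{bmatrix},\quad\begin{bmatrix}\beta&-\omega\\ \omega&-\beta\end{bmatrix}.
$$
They are independent because $\omega>\beta$, so $f=0$.

By the inverse function theorem on a four-dimensional space of parameters, $\Phi$ covers a neighborhood of $I$, using uniformly bounded inputs and paths in $|v|<1$. The group of matrices with positive determinant is connected, so each of its elements is a finite product of matrices from this neighborhood. Adding fixed connections from $0$ to $x_0$ and back multiplies these products on each side by a fixed element of the group. The whole group is therefore still covered. ∎

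From now on, all loops satisfy this amplitude bound. Choose loops $\Lambda_\pm$ with $D\Lambda_\pm(0)=2^{\pm1}I$. Flow maps are analytic in the state. Poincaré's linearization theorem (Arnold 1988) implies that an analytic germ with derivative $\varrho I$ at a fixed point, where $0<\varrho\ne1$, is conjugate to that derivative by an analytic germ tangent to the identity. Hence there are such germs $k_\pm$ with
$$
k_-(\Lambda_-(x))=\tfrac12k_-(x),\qquad \Lambda_+(k_+(x))=k_+(2x).
$$
Iterating these identities gives, near the origin,
$$
2^n\Lambda_-^n(x)\to k_-(x),\qquad \Lambda_+^n(2^{-n}x)\to k_+(x). \tag{C.2}
$$
All intermediate iterates have size $O(|x|)$, uniformly in $n$. One can therefore fix a small open ball $\mathbb B$ about the origin with the following properties. Both limits hold on $2\mathbb B$, the maps $k_\pm$ are embeddings there, $k_+(2\mathbb B)\supset\mathbb B$, and all solutions involved in (C.2) keep $|v|<1$.

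### C.3 Nonlinear Maps

**Lemma 2.** *Every embedding $\varphi:K\to\mathbb B$ of a disc $K\subset\mathbb B$ is a limit on $K$ of flow maps of inputs that are quiet on $K$ and satisfy $|u-a/b|\le U_0$.*

*Proof.* Let $\mathcal G$ be the class of smooth maps $\psi$, defined on open subsets of the plane, for which there are inputs $u_n$ with $|u_n-a/b|\le U_0$ such that
$$
2^n\Psi_{u_n}(2^{-n}x)\to\psi(x).
$$
It is also required that, for each compact subset $K_0$ of the domain, $u_n$ be quiet on $2^{-n}K_0$ for large $n$. The class $\mathcal G$ is closed under restriction and composition. By a diagonal argument, it is closed under limits, provided each compact subset of the limit domain eventually lies in the approximating domains.

*Step 1: first members of $\mathcal G$.* By Lemma 1, $\mathcal G$ contains all linear maps with positive determinant. Given $x'\in\mathbb R^2$, take a path $x^\zeta$ from $0$ to $x'$ on $[0,1]$. The inputs producing $2^{-n}x^\zeta$ yield the map $x\mapsto x'+e^{J(1)}x$. Hence $\mathcal G$ contains all orientation-preserving affine maps. For every loop $\Psi$, the inputs $\Lambda_+^n$, $\Psi$, $\Lambda_-^n$, applied in this order, show that $k_-\circ\Psi\circ k_+$ belongs to $\mathcal G$ near the origin.

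*Step 2: a Lie algebra.* Suppose that maps $\psi_t\in\mathcal G$ satisfy $\psi_t=\mathrm{id}+tY+o(t)$ as $t\downarrow0$, with all derivatives on each compact set, for a polynomial field $Y$. Then $(\psi_{t/j})^j$ converges to the flow $e^{tY}$ on its domain as $j\to\infty$. This is the convergence theorem for consistent one-step methods, applied to the equation and its variational equations. Hence $e^{tY}\in\mathcal G$ for $t\ge0$.

Let $\mathfrak g$ be the set of polynomial fields whose flows belong to $\mathcal G$ for all real times. Apply the preceding observation to products of time-$t$ flows and to commutators of time-$\sqrt t$ flows. This shows that $\mathfrak g$ is a Lie algebra, as in Beauchard and Pozzoli (2026, Section 2.2). By Step 1, it contains the affine fields and is invariant under rotations.

*Step 3: quadratic fields.* For a germ $\psi$ fixing the origin, with derivative $L$ of positive determinant, let $Q[\psi]$ be the quadratic Taylor term of $L^{-1}\psi$. If $\psi\in\mathcal G$, then
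$$
t^{-1}L^{-1}\psi(tx)=x+tQ[\psi](x)+O(t^2)
$$
belongs to $\mathcal G$ for both signs of $t$, because $-I$ preserves orientation in the plane. Thus $Q[\psi]\in\mathfrak g$.

Reversing the sign of $u-a/b$ turns a loop $\Psi$ into the loop $\bar\Psi(x)=-\Psi(-x)$. It has the same derivative at the origin and the opposite quadratic term. Therefore
$$
2Q[\Psi]=Q[k_-\circ\Psi\circ k_+]-Q[k_-\circ\bar\Psi\circ k_+]\in\mathfrak g .
$$
If $v(t)$ and $\Phi(t)$ are the voltage and the transition matrix along the loop, variation of constants gives
$$
Q[\Psi](x)=-\int v(t)\,\big(e_1^\top\Phi(t)x\big)^2\,\Phi(t)^{-1}e_1\,dt .
$$

Apply this to the loops with paths $\delta x^\zeta$, where $\zeta\in C_c^\infty(0,1)$. Divide by $\delta$ and let $\delta\to0$. The quadratic fields in $\mathfrak g$ form a finite-dimensional, hence closed, space. It follows that $\int(\dot\zeta+\beta\zeta)Y_t\,dt\in\mathfrak g$, where
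$$
Y_t(x):=\big(e_1^\top e^{tJ(1)}x\big)^2e^{-tJ(1)}e_1 .
$$
Integrating by parts and concentrating $\zeta$ near $t=0$ gives
$$
\dot Y_0-\beta Y_0=(1-\beta)v^2\partial_v-2\omega\,vy\,\partial_v-\omega v^2\partial_y\in\mathfrak g .
$$
The three terms are eigenvectors of $[y\partial_y,\cdot\,]$ with eigenvalues $0$, $1$ and $-1$. Hence each belongs to $\mathfrak g$.

*Step 4: all polynomial fields.* The identities
$$
\begin{aligned}
[v^2\partial_v,\ v^j\partial_y]&=jv^{j+1}\partial_y,\\
(j+1)[v^j\partial_y,\ vy\partial_v]-j[v^{j+1}\partial_y,\ y\partial_v]&=v^{j+1}\partial_v
\end{aligned}
$$
show that $\mathfrak g$ contains $v^j\partial_v$ and $v^j\partial_y$ for all $j$. By rotation invariance, it contains every power of a linear form times every constant vector. These fields span all polynomial fields.

*Step 5: embeddings.* An embedding $\iota$ of a ball centered at the origin is joined to an affine map by the embeddings $\iota(0)+(\iota(tx)-\iota(0))/t$, as $t\downarrow0$. Thus any two embeddings of the ball are joined by a piecewise smooth path of embeddings. In particular, an embedding $\psi$ of a disc is joined to the inclusion, and the same holds on a slightly larger disc.

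Cut off the velocity field of this path outside a neighborhood of the moving disc. The result is a time-dependent field whose time-one map equals $\psi$ near the disc. On a large ball, approximate this field and any finite number of its spatial derivatives by polynomial fields that are piecewise constant in time. Step 4 and closure under limits show that $\psi\in\mathcal G$ near the disc.

Finally, take $\psi=k_+^{-1}\circ\varphi\circ k_-^{-1}$ on the disc $k_-(K)$, with corresponding inputs $u_n$. By (C.2), $\Lambda_+^n\circ\Psi_{u_n}\circ\Lambda_-^n\to\varphi$ on $K$, and these inputs are quiet on $K$ for large $n$. ∎

### C.4 Neutral Periodic Solutions

**Lemma 3.** *Let $i\in\{1,2\}$ and $0<\theta<\theta_i(\mu)$. Some bounded periodic input has a periodic solution with $v\le0$ that spends a fraction larger than $\theta$ of its period in $\{v<-\sqrt{1+\mu}\}$. Its monodromy matrix $M$ has operator norm one for some norm on $\mathbb R^2$. Moreover, there are integers $j_n\in[n^2,2n^3]$ such that $M^{j_n}$ converges to a matrix of rank $i$.*

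*Proof.* It suffices to specify a periodic Lipschitz voltage. The equation for $y$ then has a unique periodic solution, and (3) determines the input.

*Case $i=2$.* Since $(1+\mu)\theta<1-\beta$, there is a Lipschitz $1$-periodic function $\bar v\le0$ with the required residence property and with $\int_0^1\bar v^2\,dt=1-\beta$. For the profile $\bar v(t/\delta)$, one has $\det M=1$ and $M=I+\delta J(\beta)+O(\delta^2)$. The eigenvalues of $J(\beta)$ are nonreal, so $M$ is conjugate to a rotation for small $\delta$. Dirichlet's approximation theorem, applied to the angle of $M^{n^2}$, gives $j_n\in\{n^2,2n^2,\dots,n^3\}$ with $M^{j_n}\to I$.

*Case $i=1$.* Call $(\sigma,\tau,\sigma',\sigma'')$ a *cycle* if its entries are nonnegative, $\sigma''>0$ and $G(\sigma,\tau,\sigma')>0$. Assign to it the vector
$$
\big(\log G(\sigma,\tau,\sigma')-\beta\sigma'',\ \ (1-\theta)(\sigma+\sigma'+\sigma'')-\theta\tau\big). \tag{C.3}
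$$
Suppose the convex hull of these vectors misses the open positive quadrant. By separation, some nonzero $(\nu_0,\nu_1)$ with nonnegative entries has nonpositive inner product with all of them. The cycle $(0,0,0,1)$ forces $\nu_0>0$, so normalize $\nu_0=1$. The same cycle gives $\nu_1(1-\theta)\le\beta$. Letting $\sigma''\to0$ in the other cycles gives
$$
\big(\nu_1\theta,\ \nu_1(1-\theta)\big)\in\mathcal R(\mu).
$$
By (A.1), $\nu_1>0$. Hence $\theta_1\le\theta$, a contradiction.

Approximating convex weights by rationals, one obtains a finite list of cycles whose vectors (C.3) sum to a vector with two positive entries. For each cycle in turn, let $g$ take the values $-\mu,1,-\mu,-L$ for the times $\sigma,\tau,\sigma',\sigma''$. As $L\to\infty$,
$$
e^{\sigma''J(-L)}\to e^{-\beta\sigma''}e_2e_2^\top .
$$
The total transition matrix therefore tends to a rank-one matrix whose nonzero eigenvalue has modulus $\prod Ge^{-\beta\sigma''}>1$. Fix $L>\mu$ so large that the spectral radius exceeds one and the determinant is below one. By the second entry of (C.3), $g\le-\mu$ for a fraction of time larger than $\theta$.

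Take $v=-\sqrt{1-g}$, lower it by a small constant, and replace the jumps of its periodic extension by steep ramps. This preserves both spectral inequalities and gives the required residence property.

Now lengthen one plateau on which $g$ is close to $-L$. The residence fraction does not decrease, the determinant decreases, and the monodromy matrix tends to zero. At some length, the spectral radius equals one. Since the determinant lies in $(0,1)$, one eigenvalue is $\pm1$ and the other has modulus below one. The claims follow with $j_n=2n^2$. ∎

### C.5 Imposing the Residence Fraction

Let $\Pi_1:=e_1e_1^\top$ and $\Pi_2:=I$.

**Lemma 4.** *Let $i\in\{1,2\}$ and $0<\theta<\theta_i(\mu)$. Let $\varphi_1$ be an embedding of a disc $K\subset\mathbb B$ into the interior of a closed ball $K'$ centered at the origin, and let $\varphi_2:K'\to\mathbb B$ be an embedding. Then $\varphi_2\circ\Pi_i\circ\varphi_1$ is $\theta$-attainable on $K$. The inputs can be chosen quiet on $K$, with an amplitude bound depending only on $a,b,\varepsilon,\mu,\theta$.*

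*Proof.* Take the periodic solution of Lemma 3, and start its period at a point $\bar x$ where $\dot y=0$. Let $\Theta$ be the period map and $M=D\Theta(\bar x)$. There are connections $\Gamma_1$ from $0$ to $\bar x$ and $\Gamma_2$ from $\bar x$ to $0$, both within $v<1$. By Lemma 1, loops can be added to them so that
$$
D\Gamma_2(\bar x)\,\big(\lim_nM^{j_n}\big)\,D\Gamma_1(0)=\Pi_i .
$$

On every fixed ball and in every $C^r$ norm,
$$
\Theta_n(x):=2^n\big(\Theta(\bar x+2^{-n}x)-\bar x\big)=Mx+O(2^{-n}).
$$
Since $\|M\|=1$ and $j_n2^{-n}\to0$, induction on $j$ gives $\Theta_n^j=M^j+O(j2^{-n})$ in the same sense for $j\le j_n$. For the derivatives, this uses the chain rule, the bound $\|D\Theta_n\|\le1+O(2^{-n})$, and the fact that all higher derivatives of $\Theta_n$ are $O(2^{-n})$. Together with (C.2), this yields
$$
\Xi_n:=\Lambda_+^n\circ\Gamma_2\circ\Theta^{j_n}\circ\Gamma_1\circ\Lambda_-^n\ \longrightarrow\ k_+\circ\Pi_i\circ k_-
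$$
on a small closed ball $\mathbb B'\subset\mathbb B$ about the origin.

During the $j_n\ge n^2$ middle periods, all solutions from $\mathbb B'$ stay within $O(2^{-n})$ of the periodic solution. The remaining pieces last $O(n)$. Hence $\Xi_n$ is quiet on $\mathbb B'$ for large $n$, and the lower limit of its residence fraction in $C_\downarrow(\mu)$ exceeds $\theta$.

For small $\delta>0$, the map $k_-^{-1}\circ(\delta\varphi_1)$ embeds $K$ in the interior of $\mathbb B'$. The map $\varphi_2\circ(\delta^{-1}k_+^{-1})$ embeds the disc $k_+(\delta K')\subset\mathbb B$ in $\mathbb B$. Placing $k_+\circ\Pi_i\circ k_-$ between them gives $\varphi_2\circ\Pi_i\circ\varphi_1$.

For any required accuracy, first approximate these two embeddings using Lemma 2. Then insert $\Xi_n$ and take $n$ large. The two outer inputs have fixed durations, so the total residence fraction eventually exceeds $\theta$. Apart from inputs with $|u-a/b|\le U_0$, only the fixed periodic input and its two connections have been used. ∎

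### C.6 Conclusion

Apply Lemma 4 with $(\theta+\theta_i)/2$ in place of $\theta$, so that further inputs of fixed duration can be added at both ends. Let $\Psi_0$ be a reset with $V_0=2$ such that $K:=\Psi_0(X)\subset\mathbb B$. Take $\varphi_1:=\Psi_0^{-1}$, and let $K'$ be a ball slightly larger than $X$.

For the second statement, let $\varphi$ embed $X$ in $\mathcal D$. If $K'$ is close enough to $X$ and $t$ is large, then $\varphi_2:=R_t^{-1}\circ\varphi$ embeds $K'$ in $\mathbb B$. Hence
$$
R_t\circ(\varphi_2\circ\Pi_2\circ\varphi_1)\circ\Psi_0=\varphi
$$
is $\theta$-attainable on $X$.

For the first statement, define
$$
\varphi^\delta(v,y):=(F(v)-\delta y)\,\bar e+\delta v\,e_2 . \tag{C.4}
$$
This map is injective and has Jacobian determinant $\delta^2$. For small $\delta>0$, it sends $K'$ into a fixed compact subset of $\mathcal D$. With $\varphi_2:=R_t^{-1}\circ\varphi^\delta$ and $\Pi_1$ in place of $\Pi_2$, the same composition equals $F(v)\bar e+\delta ve_2$. A diagonal choice as $\delta\to0$ completes the proof. None of the amplitude bounds depends on $X$, on the target or on $\delta$. ∎

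## Appendix D Proof of Theorem 3

*Spiking and silent states.* Since $\beta<2/3$, one has $V>1$ and $\bar e\in\mathcal D$. Consider the solution through $\bar e$ for $u\equiv a/b$. By (C.1), it has $\mathcal E<W(1)$, and hence $|v|<1$, at all earlier times. At $\bar e$, it has $\dot v=2/3-\beta>0$.

There are therefore a nonempty open set $O_+\subset\mathbb B$ and a time $t^*$ such that the solutions from $O_+$ keep $v>-1$ on $[0,t^*]$ and end with $v>1$. By symmetry, the solutions from $O_-:=-O_+$ keep $v<1$ and end with $v<-1$.

*The slots.* Choose distinct points $x_i'=(d_i,0)$, $i=1,\dots,N$, in $\mathbb B\cap\operatorname{int}X$, all different from the points $x_j$. Assign row $i$ of $\chi$ to both $x_i$ and $x_i'$. Follow these $2N$ marked points, which remain distinct under every flow map. Each reset below uses a box containing the current image of $X$.

Begin with a reset into $\mathbb B$. Then, for $k=1,\dots,\ell$, do the following.

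1. Send each marked point into $O_+$ if its $k$th bit is $1$, and into $O_-$ otherwise. Compactly supported diffeomorphisms of $\mathbb B$ act transitively on tuples of distinct points, so Lemma 2 achieves this with an input that is quiet on the marked points.
2. Apply $u\equiv a/b$ for the time $t^*$.
3. Reset the image of $X$ into $\mathbb B$.

These three steps form slot $k$, and the initial reset is included in the first slot. Let $\Psi$ be the resulting flow map. The marked points have the spike patterns required in the third statement, and by continuity so do all nearby initial states.

*Closing the period.* Let $K:=\Psi(X)\subset\mathbb B$. Choose a rotation $\varphi_1$ after which the images of the $2N$ marked points have distinct first coordinates. Choose a smooth $F$ with values in $[\min_id_i,\max_id_i]$ that equals $d_i$ near the two coordinates assigned to row $i$.

Use Lemma 4 with $\Pi_1$ and with the embedding (C.4) as $\varphi_2$, replacing $\bar e$ by $e_1$. Letting $\delta\to0$ shows that $x\mapsto F(e_1^\top\varphi_1x)e_1$ is attainable on $K$ by quiet inputs, with residence fraction at least $(\theta+\theta_1)/2$. Append these inputs to the last slot. They add no spikes, and the total residence fraction eventually exceeds $\theta$.

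The resulting period maps converge on $X$ to a map whose image is a compact subset of $\operatorname{int}X$. This limit is identically $x_i'$ on small closed balls about $x_i$ and $x_i'$. Take these balls disjoint, contained in $X$, and small enough to have the prescribed spike patterns.

A sufficiently close period map sends $X$ into itself and sends both balls of index $i$ into the interior of the ball about $x_i'$. It also has Lipschitz constant at most $1/2$ on the latter ball. Repeat the corresponding input periodically. Invariance of $X$ gives the first statement, the contraction mapping theorem gives the second, and the return to the ball about $x_i'$ after every period gives the third. ∎
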